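\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{On the Maximum Age-of-Information for Wireless Erasure Channels: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station updates $N$ users, at most one per slot, over memoryless erasure channels with success probabilities $p_i>0$. It learns the outcome of a transmission only after making it. Srivastava, Sinha and Jagannathan showed, by solving an average-cost Bellman equation, that always serving the oldest user minimizes the long-run average of the expected maximum \emph{Age-of-Information} (AoI), and that the minimum is $\sum_i 1/p_i$. We prove their theorem by counting the slots in a single time window. The maximum age is at most $k$ exactly when every user was reached in the last $k$ slots. Reaching a user takes a geometric number of attempts, and the greedy policy wastes none of them. The proof uses no value function and no theory of Markov decision processes. It covers all causal policies and any fixed initial ages. The same count shows that the greedy policy minimizes the maximum age in stochastic order at each fixed time, and it gives the optimal large-deviation exponent when some $p_i<1$.
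\end{abstract}

\begin{IEEEkeywords}
Age-of-Information, Scheduling, Erasure Channels, Stochastic Ordering.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} several devices cooperate on a sensing or control task, one device with outdated information can hold back all the others. The staleness of a device is commonly measured by its \emph{Age-of-Information} (AoI), the time since its newest update was generated \cite{KYG}. A scheduler that serves such a group should therefore keep the \emph{largest} age small. As in \cite{SSJ}, we call the largest age across the users the \emph{peak}-AoI.

Srivastava, Sinha and Jagannathan \cite{SSJ} solved this scheduling problem for a downlink with one transmission per slot and memoryless erasure channels with success probabilities $p_i>0$. Their main theorem says that the Max-Age policy, which always serves an oldest user, minimizes the long-run average of the expected peak-AoI among causal policies, and that the minimum is $\sum_i 1/p_i$. They exhibit a solution of the Bellman equation of a countable-state Markov decision process (MDP) with unbounded costs, and then invoke a verification theorem from \cite{Bertsekas}.

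In this paper, we prove the theorem directly. The number $\sum_i 1/p_i$ is the mean of a sum $S$ of independent geometric random variables, the number of transmissions needed to reach every user once. After any $k$ consecutive slots, the peak-AoI is at most $k$ exactly when those slots reached every user. No policy can do this if $S>k$, and Max-Age does it whenever $S\le k$. Summing over $k$ gives the theorem.

\paragraph*{Related Work}
The Bellman argument of \cite{SSJ} is the only earlier proof we know of that allows unequal $p_i$. Bhattacharjee and Sinha \cite{BS} later used the theorem to derive a lower bound for adversarial channels. When the users are statistically identical, coupling arguments show that Max-Age is optimal for other age metrics as well; see Kadota et al.\ \cite{Kadota}, Bedewy et al.\ \cite{Bedewy}, and Sun and Kompella \cite{SK}. Such couplings make two policies succeed at the same instants, which relies on the symmetry between the users.

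The ingredients of our proof have precedents. Closest is the work of Kaul and Yates \cite[Sec.~VI]{KY}. They observe that if users are served in turn, each until success, then the time between two updates of a user is distributed as $S$. That Max-Age serves the users in turn is well known \cite{Kadota}, and this fact is used for a tail bound in \cite{SSJ}. Selen et al.\ \cite{Selen} identify the age in a line network with a propagation time, which is again a sum of geometric variables. For error-free multi-hop networks, Farazi et al.\ \cite{Farazi} bound the peak age from below by the number of slots needed to refresh every status. We also use a standard device from bandit theory, in which outcomes are indexed by attempts rather than by slots \cite[Sec.~4.6]{LS}. Our contribution is to apply this device to a fixed window, where one count gives both a bound for every policy and equality for Max-Age.

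Section~\ref{model} fixes the model. Section~\ref{main} proves the theorem and then draws two further consequences from the same count. Section~\ref{conclusion} concludes.

\section{System Model}\label{model}
A base station serves $N$ users in slots $t=1,2,\ldots$ and always has a fresh packet for each of them. In each slot it transmits to at most one user. A transmission to user $i$ succeeds with probability $p_i\in(0,1]$, independently of the past. The initial ages $h_i(1)$ are arbitrary fixed positive integers, and
\begin{equation}\label{age}
h_i(t+1)=
\begin{cases}
1, & \text{if $i$ gets a packet in slot $t$},\\
h_i(t)+1, & \text{otherwise}.
\end{cases}
\end{equation}
We write $\Pi$ for the class of all causal policies. Such a policy may use all past decisions and outcomes, may randomize, and may idle. It has no advance knowledge of the erasures.

\section{Minimizing the Peak-AoI by Counting Slots}\label{main}
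Let $H(t)=\max_i h_i(t)$. The problem posed in \cite{SSJ} is
\begin{equation}\label{problem}
\lambda^*=\inf_{\pi\in\Pi}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\EE^\pi H(t).
\end{equation}
The Max-Age policy $\MA$ transmits in every slot to a user of largest current age, with ties broken by any causal rule.

\begin{framed}
\begin{theorem}[Optimality of Max-Age \cite{SSJ}]\label{opt}
The policy $\MA$ attains the infimum in \eqref{problem}, and $\lambda^*=\sum_{i=1}^N 1/p_i$. In fact, for every $\pi\in\Pi$,
\begin{equation}\label{limit}
\liminf_{t\to\infty}\EE^\pi H(t)\ge\sum_{i}\frac1{p_i}=\lim_{t\to\infty}\EE^{\MA}H(t).
\end{equation}
\end{theorem}
\end{framed}
The first sentence is Theorem~1 of \cite{SSJ}. It follows from \eqref{limit} by averaging over $t$. We obtain \eqref{limit} from the tail probabilities of $H(t)$.

\begin{IEEEproof}
Let $S=G_1+\cdots+G_N$, where the $G_i$ are independent geometric random variables on $\{1,2,\ldots\}$ with means $1/p_i$. We show that, for all integers $0\le k<t$,
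\begin{equation}\label{key}
\PP^\pi(H(t)>k)\ge\PP(S>k)=\PP^{\MA}(H(t)>k).
\end{equation}

\paragraph*{The window}
Fix $k<t$ and consider the window formed by the $k$ slots $t-k,\ldots,t-1$. Call a user \emph{waiting} until it gets its first packet in the window. By \eqref{age}, after $j$ slots of the window, every waiting user has age greater than $j$ and every other user has age at most $j$. Hence $H(t)>k$ if and only if some user is still waiting when the window ends. Moreover, $\MA$ serves a waiting user whenever there is one.

\paragraph*{The count}
Give each user $i$ its own fresh sequence of independent coins, each showing heads with probability $p_i$. Let the $n$th transmission to $i$ in the window succeed if and only if its $n$th coin shows heads. This leaves the law of the system unchanged, because each transmission reads a coin on which no decision or outcome so far has depended. Take $G_i$ to be the position of the first head in the sequence of user $i$. Then user $i$ stops waiting exactly at its $G_i$th transmission in the window.

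If $S>k$, the window is too short to give every user $i$ its $G_i$ transmissions, so under any policy some user is left waiting. Conversely, suppose that $\MA$ leaves some user waiting. Then all $k$ slots went to waiting users. Each user $i$ took at most $G_i$ of them, and a user left waiting took fewer, so $k<S$. This proves \eqref{key}.

\paragraph*{Summing over $k$}
Since $\EE^\pi H(t)=\sum_{k\ge0}\PP^\pi(H(t)>k)$, Eqn.~\eqref{key} gives, for every policy,
\[
\EE^\pi H(t)\ge\sum_{k<t}\PP(S>k).
\]
Since $H(t)<t+H(1)$, at most $H(1)$ of the terms with $k\ge t$ are nonzero. Under $\MA$, each of them is at most the term with $k=t-1$, which is $\PP(S\ge t)$. Therefore
\[
\EE^{\MA}H(t)\le\sum_{k<t}\PP(S>k)+H(1)\,\PP(S\ge t).
\]
As $t\to\infty$, both right-hand sides tend to $\EE S=\sum_i1/p_i$. This proves \eqref{limit}.
\end{IEEEproof}

The argument differs from the original one in two respects.
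\begin{itemize}
\item \emph{It needs less.} The proof in \cite{SSJ} proposes the function $V(\bm h)=\sum_i h_i/p_i$, checks the Bellman equation, and appeals to MDP theory. Since $V$ is unbounded, the last step requires control of the terminal term $\EE^\pi V(\bm h(T+1))/T$, which does not tend to zero for every policy. This can be supplied by a further argument, because the term vanishes along a subsequence for policies of finite cost. Here no function has to be found or verified, and the lower bound holds term by term.
\item \emph{It explains the answer.} By \eqref{key}, the peak-AoI under $\MA$ converges in law to $S$, whose mean is $\sum_i1/p_i$. The sum $S$ does not depend on the order in which the waiting users are served. This is why the scheduler does not need to know the $p_i$.
\end{itemize}

\subsection{Optimality at Each Slot and Large Deviations}
The results of this subsection are not needed for Theorem~\ref{opt}. Eqn.~\eqref{key} shows that $\MA$ minimizes the probability that $H(t)$ exceeds any threshold $k<t$. The same count also handles the remaining thresholds.

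\begin{framed}
\begin{proposition}\label{stoch}
For every $\pi\in\Pi$ and all integers $t\ge1$ and $k\ge0$, if $\pi$ and $\MA$ start from the same ages, then
\[
\PP^{\MA}(H(t)>k)\le\PP^\pi(H(t)>k).
\]
\end{proposition}
\end{framed}
The proof is in the Appendix. It follows that $\MA$ minimizes $\sum_{t=1}^T\EE^\pi f_t(H(t))$ for every horizon $T$ and all nondecreasing real functions $f_t$.

The large-deviation exponent, obtained in \cite[Theorem~4]{SSJ} from two separate tail estimates, can also be read off from \eqref{key}. Let $p_{\min}=\min_i p_i$.

\begin{framed}
\begin{theorem}[Optimal Exponent \cite{SSJ}]\label{ld}
If $p_{\min}<1$, then
\[
\lim_{k\to\infty}\lim_{t\to\infty}\frac{\log\PP^{\MA}(H(t)\ge k)}{k}=\log(1-p_{\min}).
\]
For any $\pi\in\Pi$, the same expression with both limits replaced by $\liminf$ is at least $\log(1-p_{\min})$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
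Put $q=1-p_{\min}$. By \eqref{key}, it suffices to show that $k^{-1}\log\PP(S>k)\to\log q$. One summand of $S$ has parameter $p_{\min}$. Also, $S$ is stochastically no larger than the time of the $N$th head in tosses of a coin with bias $p_{\min}$. Hence, for $k\ge N$,
\[
q^k\le\PP(S>k)\le\sum_{j<N}\binom kj q^{k-j}\le Nk^{N}q^{k-N}.
\]
Take logarithms, divide by $k$, and let $k\to\infty$.
\end{IEEEproof}

\paragraph*{Discussion}
The coins are drawn afresh for each window. Proposition~\ref{stoch} therefore compares the laws of $H(t)$ at one time $t$. It does not assert an ordering of whole trajectories, such as the one proved in \cite{SK} for a common error probability.

\section{Conclusion}\label{conclusion}
We have given an elementary proof that Max-Age minimizes the long-run expected peak-AoI among causal policies on a memoryless erasure downlink with one transmission per slot. The proof compares the length of a window with the number of attempts needed to reach every user in it. This one comparison yields the optimal policy, the optimal value, the limiting distribution of the peak-AoI under Max-Age, and its tail exponent.

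\section{Appendix}
\subsection{Proof of Proposition~\ref{stoch}}
The case $k<t$ is \eqref{key}, so let $k\ge t$. Take the slots $1,\ldots,t-1$ as the window, and define the waiting users and the variables $G_i$ as in the proof of Theorem~\ref{opt}. Put
\[
A=\{i:\ h_i(1)+t-1>k\},\qquad S_A=\sum_{i\in A}G_i .
\]
At time $t$, a waiting user $i$ has age $h_i(1)+t-1$, and every other user has age at most $t-1<k$. Hence $H(t)>k$ if and only if some user in $A$ is left waiting. If $S_A>t-1$, this happens under every policy.

Conversely, suppose that $\MA$ leaves a user in $A$ waiting. Throughout the window, this user is strictly older than every user that has stopped waiting. It is also strictly older than every user outside $A$, since its initial age is larger. So all $t-1$ slots went to waiting users in $A$. Each $i\in A$ took at most $G_i$ of them and one took fewer, which gives $S_A>t-1$. Therefore
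\[
\PP^\pi(H(t)>k)\ge\PP(S_A>t-1)=\PP^{\MA}(H(t)>k),
\]
as claimed. \hfill$\blacksquare$

\end{document}
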